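# Learning Fixed-Depth ReLU Networks with Stably Invertible Layers by Target Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-embedding autoencoders rest on the premise that a high-dimensional target determines the latent factors behind it. We show that a layerwise form of this premise makes deep supervised learning tractable. We study ordinary feedforward ReLU networks of fixed depth and polynomially bounded scales. The target is an unknown full-column-rank mixture of the *last layer only*, plus Gaussian noise of known covariance. If each layer after the first is invertible on the data with a constant activation-weighted condition number, the network can be learned in quasi-polynomial time, with no other assumption on the inputs. For bias-free Gaussian networks of size $n$ whose widths grow by a factor $n^{c}$ per layer, error $\varepsilon$ is reached in time $\mathrm{poly}(n,1/\varepsilon)$. This holds with high probability, for any input distribution on the sphere chosen independently of the weights, and down to $\varepsilon=\exp(-n^{c'})$ for some $c'>0$. The best earlier bound we know for these networks is exponential in a power of $1/\varepsilon$. The proof exploits an asymmetry: polynomials approximate a ReLU slowly, but they approximate the inverse of such a decoder exponentially fast.

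## 1 Introduction

Many prediction problems have high-dimensional targets, such as images, label sets and trajectories. Jarrett & van der Schaar (2020) formalize the target-embedding autoencoder (TEA) for this setting. A predictor maps features to a latent code, a decoder maps the code to the target, and an encoder recovers the code from the target during training. Their theorem establishes uniform stability for a linear decoder, with the other components held fixed. They also propose a second explanation of the method: embedding the target breaks a difficult prediction problem into easier ones.

This paper asks whether that explanation can be made rigorous for deep nonlinear decoders. There the main difficulty is computational. With a scalar target, even one hidden layer with a superconstant number of units is cryptographically hard to learn (Daniely & Vardi, 2021). A vector target can expose the last hidden layer up to a linear map, and this has been used to learn one-hidden-layer networks under symmetric inputs (Ge et al., 2019). In a deeper network, the earlier layers remain hidden behind unknown nonlinear maps. We show that stable invertibility of those maps suffices for learning. The learner never has to find an inverse.

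We make three contributions, all for fixed depth and polynomially bounded scales. First, we prove that a ReLU decoder with stably invertible layers has *polynomial encoders*: each hidden layer is a polynomial in the noiseless target, up to an error that decays exponentially in the degree. Second, we give a convex learner that needs only the existence of these encoders and tolerates Gaussian noise of known covariance. It runs in quasi-polynomial time for worst-case weights with constant condition number. Third, we show that it runs in polynomial time on random networks with polynomially expanding layers, for any fixed input distribution on the sphere. A reduction from noisy parity shows that invertibility cannot simply be dropped, and that learning the target one coordinate at a time cannot match the worst-case guarantee.

## 2 Target-Embedding Forecasters

Let $\sigma(v)=\max(v,0)$, applied coordinatewise. Features $x\in\mathbb R^d$ are drawn from an unknown distribution $\nu$, and targets $y\in\mathbb R^q$ are generated by

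$$
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\in\mathbb R^{n_l}\quad(1\le l\le L),\qquad f(x)=\Theta h_L,\qquad y=f(x)+\zeta. \tag{1}
$$

All weights, including $\Theta$, are unknown. The noise $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $x$, and $\Sigma$ is known and may be zero. In TEA terms, $h_1$ is the latent code, the first layer is the upstream predictor, and the rest is the decoder. The goal is to estimate $f$ from $N$ independent pairs $(x,y)$.

**Encoding a layer.** A ReLU layer generally has no linear inverse. For example, if the rows of $W$ are pairwise non-parallel, each coordinate of $\sigma(Wg)$ has a kink on its own hyperplane. No nonzero combination of these coordinates is then linear in $g$.

There is, however, a rational inverse. Every unit satisfies $\sigma(v)(\sigma(v)-v)=0$. Multiplying this identity by the unit's weight vector and summing over a layer gives

$$
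M_l(h_l)\,h_{l-1}=Q_l(h_l),\qquad M_l(h)=W_l^\top\mathrm{diag}(h)W_l,\qquad Q_l(h)=W_l^\top\mathrm{diag}(h)(h-b_l). \tag{2}
$$

Wherever $M_l$ is invertible, $h_{l-1}=M_l^{-1}Q_l$, an expression with no kinks. This suggests embedding the target by polynomials.

**Embedding the target.** Let $\phi(y)$ list all monomials in $y$ of degree at most $t$. To remove the noise, draw an independent $\zeta'\sim\mathcal N(0,\Sigma)$ and set

$$
\psi=\mathrm{Re}\,\phi(y+\mathrm i\zeta'),\qquad \Psi=\mathrm{Re}\big[\phi(y+\mathrm i\zeta')\,\phi(y+\mathrm i\zeta')^\top\big],
$$

with no complex conjugation. The law of $\zeta+\mathrm i\zeta'$ is invariant under multiplication by unit complex numbers. Hence every homogeneous polynomial of positive degree in $\zeta+\mathrm i\zeta'$ has mean zero. Writing $\bar\phi=\phi(f(x))$, we obtain

$$
\mathbb E[\psi\mid x]=\bar\phi,\qquad \mathbb E[\Psi\mid x]=\bar\phi\bar\phi^\top. \tag{3}
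$$

**Training and Inference.** The learner has $L$ stages. Each forecasts the first two moments of the embedded target by a point of the convex set

$$
\mathcal K=\{(\mu,S):\ S\succeq\mu\mu^\top,\ \operatorname{tr}S\le K^2\}.
$$

For a context vector $\xi$, let $m(\xi;\mu,S)=(S,\mu\xi^\top)$, flattened into one vector. Write $A_+$ for the positive semidefinite part of a symmetric matrix, and $\operatorname{sym}(U)=(U+U^\top)/2$. The scale bound $R$ is defined in Section 3.

> **Algorithm 1.** Stage $l$ stores a symmetric matrix $A^l$ and a vector $c^l$, both initially zero. For each training pair $(x,y)$ in turn:
>
> 1. *Forecast.* Set $\mu^0=x$. For $l=1,\dots,L$, set $\xi^l=(1,\mu^{l-1})$ and choose $(\mu^l,S^l)\in\mathcal K$ to minimize
> $$\tfrac12\,m^\top A^l_+\,m-\langle c^l,\mu\rangle,\qquad m=m(\xi^l;\mu,S).$$
> 2. *Predict.* Take the coordinates of $\mu^L$ indexed by the linear monomials, and project them onto the ball of radius $R$.
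> 3. *Update.* With $m^l=m(\xi^l;\mu^l,S^l)$ and $\tilde m^l=m(\xi^l;\psi,\Psi)$, set
> $$A^l\leftarrow A^l+\operatorname{sym}\big(m^l(m^l-\tilde m^l)^\top\big),\qquad c^l\leftarrow c^l+\psi-\mu^l.$$
>
> Return the predictor $\hat f$ defined by steps 1–2, using the state held just before a uniformly random round.

The matrix $A^l$ drives the forecast to obey every quadratic identity, linear in $m$, that the data obey. For a hidden unit, the ReLU identity and the constraint $S\succeq\mu\mu^\top$ then prevent an overestimate. The vector $c^l$ makes the forecast correct on average. A forecast that never overestimates and is correct on average must be correct. In this way stage $l$ learns layer $l$ without identifying any of its units.

## 3 Inversion-Based Learning Guarantee

We write $\|\cdot\|$ for the Euclidean or operator norm. The symbol $C$ denotes absolute constants, and $C_L$ denotes constants depending only on $L$. Running time counts arithmetic operations and Gaussian draws.

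**Definition 1 (Size).** For a vector- or matrix-valued polynomial $P$, let $|P|_1$ be the sum of the absolute values of all coefficients of all entries. We say that $P$ has *size* at most $D$ if $\deg P\le D$ and $|P|_1\le R^D$.

**Assumption 1 (Bounded Scales).** The matrix $\Theta$ has full column rank, with pseudoinverse $\Theta^+$. A known $R\ge16$ bounds $d$, $q$, $n_l$, $\operatorname{tr}\Sigma$, $|W_l|_1$, $|b_l|_1$, $|\Theta|_1$ and $|\Theta^+|_1$. Almost surely it also bounds $\|x\|$, $\|W_lh_{l-1}+b_l\|$ and $\|f(x)\|$.

**Assumption 2 (Invertible Layers).** For a known integer $D\ge1$ and each $l=2,\dots,L$, there is a matrix polynomial $J_l$ of size at most $D$ such that, almost surely,

$$\|I-J_l(h_l)M_l(h_l)\|\le 1/R.$$

**Remark 1.** The learner is not given $J_l$. The first layer is exempt from Assumption 2, so it may discard information about $x$. The assumptions force $n_1\le\dots\le n_L\le q$, the regime of a compact code and a high-dimensional target. Corollaries 1 and 2 give two concrete cases in which they hold.

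**Theorem 1 (Polynomial Encoders).** *Under Assumptions 1 and 2, for every integer $s\ge1$ and every $1\le l\le L$, there is a polynomial map $e_l:\mathbb R^q\to\mathbb R^{n_l}$ of size at most $(55D)^{2(L-1)}s$ such that*

$$\|e_l(f(x))-h_l\|\le R^{-s}\quad\text{almost surely.}$$

*Proof.* Appendix A.

**Theorem 2 (Learning).** *Under Assumptions 1 and 2, let $2^{-R}\le\varepsilon\le1$. For suitable $t,K,N$ depending only on $L,R,D,\varepsilon$, Algorithm 1 satisfies*

$$\mathbb E\,\|\hat f(x)-f(x)\|^2\le\varepsilon^2,$$

*where the expectation is over training and a fresh $x\sim\nu$. The sample size, and the expected time for training and prediction, are at most $(R/\varepsilon)^{C_LD^{2L}}$.*

*Proof.* Appendix B.

**Corollary 1 (Worst-Case Weights).** *Let Assumption 1 hold and let $2^{-R}\le\varepsilon\le1$. Suppose that, for a known $\kappa\ge1$ and each $l\ge2$, there is $\lambda_l\ge1/R$ with*

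$$\lambda_lI\preceq W_l^\top\mathrm{diag}(h_l)W_l\preceq\kappa\lambda_lI\quad\text{almost surely.}$$

*Then the error bound of Theorem 2 is attained with sample size and expected time $(R/\varepsilon)^{C_L(\kappa\log R)^{2L}}$.*

**Corollary 2 (Random Weights).** *Fix any distribution $\nu$ on the unit sphere. Then draw each $W_l$ with independent $\mathcal N(0,2/n_l)$ entries, and set $b_l=0$. Let $\Theta$ be any matrix of full column rank, and let $n$ bound $d$, $q$, $\|\Theta\|$, $\|\Theta^+\|$ and $\operatorname{tr}\Sigma$. Let $0<\varepsilon\le1$, and suppose that*

$$n_1\ge\rho,\qquad n_l\ge\rho\,n_{l-1}\ \ (l\ge2),\qquad \rho\ge C_L\log^{C_L}(n/\varepsilon),$$

*with $n$ and $\rho$ known. With probability at least $1-1/n$ over the weights, Algorithm 1 attains the error bound of Theorem 2 with sample size and expected time*

$$(n/\varepsilon)^{C_L(\log n/\log\rho)^{2L}}.$$

*For fixed $L$ and $\rho\ge n^c$ with fixed $c>0$, this is $\mathrm{poly}(n,1/\varepsilon)$.*

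*Proof of both corollaries.* Appendix C.

**Remark 2.** The condition in Corollary 1 expresses injectivity with a margin. Suppose activations are at most $H$ and $\|W_l\|^2\le a_1$. Suppose also that the units with activation at least $\tau$ always satisfy $\sum_jw_jw_j^\top\succeq a_0I$. Then the matrix inequalities hold with $\lambda_l=\tau a_0$ and $\kappa=Ha_1/(\tau a_0)$. The set of active units may change arbitrarily with the input.

**Remark 3.** Uniformly approximating one ReLU on $[-1,1]$ to error $\delta$ takes degree $\Omega(1/\delta)$ (see Goel et al., 2017). In the reverse direction, Theorem 1 needs degree only logarithmic in $1/\delta$. This is the advantage of embedding targets over embedding features.

**Remark 4.** The coefficients of an encoder can be far larger than the reciprocal of its error. A perturbation bound that multiplied the two would be vacuous. In Appendix B, the coefficients enter only a term that vanishes as $N$ grows.

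## 4 Related Work

Three lines of research bear on these results: target embedding, efficient learning of networks, and inversion and forecasting.

**Target embedding.** Label spaces have been embedded by kernels (Weston et al., 2002), random projections (Hsu et al., 2009) and learned subspaces (Brogat-Motte et al., 2020). Jarrett & van der Schaar (2020) give the general autoencoder formulation, from which we take the setting and the question. These works do not provide an efficient learner for a deep decoder.

**Efficient learning of networks.** Table 1 lists the closest guarantees. Ge et al. (2019) and Bakshi et al. (2019) also use full-rank vector outputs. They recover the weights, which we do not. For the networks of Corollary 2, the best earlier bound we know is that of Daniely et al. (2023). It requires no expansion but is exponential in a power of $1/\varepsilon$.

*Table 1: Learning ReLU networks from random examples.*

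| Work | Network | Inputs | Time |
|---|---|---|---|
| Ge et al. (2019); Bakshi et al. (2019) | One hidden layer, nondegenerate | Gaussian or symmetric | Polynomial |
| Diakonikolas et al. (2026) | One hidden layer, positive output weights | Gaussian | Polynomial |
| Chen et al. (2021) | Deep, bias-free | Gaussian | Exponential in size and $1/\varepsilon$ |
| Goel et al. (2017) | Norm-bounded | Arbitrary on the sphere | Exponential in $1/\varepsilon$ |
| Daniely et al. (2023) | Fixed depth, random | Fixed in advance | $n^{\mathrm{poly}(1/\varepsilon)}$ |
| **Corollary 1** | Fixed depth, constant $\kappa$ | Any on which the bounds hold | Quasi-polynomial |
| **Corollary 2** | Fixed depth, random, $\rho\ge n^c$ | Any on the sphere, fixed in advance | Polynomial |

Two other results reach deep models. Arora et al. (2014) learn sparse random generative networks with random sparse latents, one layer at a time. Daniely (2026) learns hierarchies of any depth under any distribution, provided every level supplies its own labels. In Equation 1, only the last layer supplies labels.

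**Inversion and forecasting.** Our proofs combine several known ideas.

- Inversion of ReLU layers with *known* weights is studied by Arora et al. (2015), Hand & Voroninski (2018) and Puthawala et al. (2022). We use the first paper's observation that $W^\top$ approximately inverts a random layer.
- Hazan et al. (2015) expand a matrix inverse in a power series to learn improperly from low-rank data with missing entries. Theorem 1 applies this idea to Equation 2 and carries it through several layers.
- The semidefinite relaxation of the ReLU identity is used for verification by Raghunathan et al. (2018). Moment forms of the identity appear in Ge et al. (2019). Marx et al. (2021) represent nonsmooth functions as minimizers of polynomials.
- The updates in Algorithm 1 are an instance of approachability (Blackwell, 1956), in the spirit of defensive forecasting (Vovk et al., 2005).
- Cancelling Gaussian noise with imaginary noise is a standard device for measurement error (Stefanski, 1989).

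## 5 Limits and Discussion

### 5.1 Source of Gain

The problem of *learning parity with noise* (LPN) asks for a hidden set $T\subseteq[d]$. The data are uniform $x\in\{0,1\}^d$, labeled by $\sum_{i\in T}x_i\bmod 2$, with each label flipped independently with probability $1/4$.

**Proposition 1.** *Suppose that LPN has no quasi-polynomial-time algorithm. Then, for $L=2$ and $\varepsilon=1/100$, neither of the following can be done in time quasi-polynomial in $R$:*

*(a) learning all networks that satisfy Assumption 1;*

*(b) for all networks that satisfy the hypotheses of Corollary 1 with $\kappa=6$, learning a given target coordinate from that coordinate's labels alone.*

*Proof.* Appendix D.

Part (b) concerns a class that Corollary 1 learns. On that class, the other coordinates of the target are what make a hard coordinate tractable.

### 5.2 Discussion

The results give a precise version of the view that target embedding decomposes a hard problem. Once the target is embedded, each layer of the unknown network is handled by one convex forecasting stage.

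The guarantees concern Algorithm 1, and say nothing about gradient training of a TEA. The exponents grow quickly with depth, so the algorithm establishes tractability but is not practical. The model is well specified, the noise covariance is known, and the latent code is a deterministic function of the features. We do not know whether Corollary 1 can be made polynomial, or whether constant expansion suffices in Corollary 2.

## References

S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014.

S. Arora, Y. Liang, T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

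L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu, F. d'Alché-Buc. Learning output embeddings in structured prediction. arXiv:2007.14703, 2020.

S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. *NeurIPS*, 2023.

A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.

S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

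P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.

E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. *ICML*, 2015.

D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.

D. Jarrett, M. van der Schaar. Target-embedding autoencoders for supervised representation learning. *ICLR*, 2020.

S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constr. Approx.*, 2021.

M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *JMLR*, 2022.

A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

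V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

J. Weston, O. Chapelle, A. Elisseeff, B. Schölkopf, V. Vapnik. Kernel dependency estimation. *NIPS*, 2002.

## Appendix A: Proof of Theorem 1

We invert one layer at a time, starting from the target. Simply composing truncated inverses would give degree of order $s^{L-1}$. To keep the degree linear in $s$, we group terms by their order of magnitude.

The following rules are immediate from Definition 1.

- Sizes add under products.
- A sum of at most $R^j$ polynomials of size at most $a$ has size at most $a+j$.
- Composing polynomials of sizes $a,a'\ge1$ gives size at most $2aa'$.
- A polynomial of size $a\ge1$ is $R^{3a}$-Lipschitz on the ball of radius $R+1$, because $R^a\,a(R+1)^a\le R^{3a}$.

All bounds on values below hold almost surely, and polynomials in the target are evaluated at $f(x)$. Say that $h_l$ has *rate* $a\ge1$ if, for every integer $s\ge1$, some polynomial $p_s$ of size at most $as$ satisfies $\|p_s-h_l\|\le R^{-s}$.

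Since $h_L=\Theta^+f(x)$, the last layer has rate 1. It suffices to show that if $h_l$ has rate $a$ and $l\ge2$, then $h_{l-1}$ has rate $(55D)^2a$.

**Step 1: Approximating the linear system.** The polynomials $M_l$ and $Q_l$ have sizes at most 2 and 3. Hence $F=I-J_lM_l$ and $P=J_lQ_l$ have size at most $D'=D+3$. Equation 2 and Assumption 2 give

$$
h_{l-1}=(I-F(h_l))^{-1}P(h_l),\qquad \|F(h_l)\|\le1/R,\qquad \|P(h_l)\|\le2R.
$$

Set $F^{(s)}=F\circ p_{s+3D'}$ and $P^{(s)}=P\circ p_{s+3D'}$. By the Lipschitz rule, these are within $R^{-s}$ of $F(h_l)$ and $P(h_l)$. Their sizes are at most $2D'a(s+3D')\le Bs$, where $B=8aD'^2$.

**Step 2: Grouping by order.** Put $F_1=F^{(2)}$, and $F_j=F^{(j+1)}-F^{(j)}$ for $j\ge2$. Then

$$F(h_l)=\sum_{j\ge1}F_j,\qquad \|F_j\|\le2R^{-j},$$

and $F_j$ has size at most $3Bj$. Define

$$
T_k=\sum_{r\ge1}\ \sum_{j_1+\dots+j_r=k}F_{j_1}\cdots F_{j_r}.
$$

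This sum has $2^{k-1}$ terms. Each has norm at most $(2/R)^k$ and size at most $3Bk$. Therefore $T_k$ has size at most $4Bk$, and since $R\ge16$,

$$\|T_k\|\le\tfrac12(4/R)^k\le\tfrac12R^{-k/2}.$$

The expanded Neumann series converges absolutely, so it may be rearranged to give

$$(I-F(h_l))^{-1}=I+\sum_{k\ge1}T_k.$$

**Step 3: Truncating.** Let $X=I+\sum_{k\le2s+2}T_k$. Then $\|X\|\le2$, the omitted tail has norm at most $R^{-s-1}/6$, and $X$ has size at most $21Bs$. Consequently

$$
\|XP^{(s+1)}-h_{l-1}\|\le2R^{-s-1}+2R\cdot R^{-s-1}/6\le R^{-s}.
$$

Since $D'\le4D$, the polynomial $XP^{(s+1)}$ has size at most $23Bs\le(55D)^2as$. ∎

## Appendix B: Proof of Theorem 2

The proof has three steps. We first show that each stage matches two kinds of moments. We then deduce that it predicts any single unit accurately. Finally, we propagate the errors through the layers.

**Parameters.** Let $\beta=(\varepsilon/R^5)^{4^L}$. Let $s$ be the least integer with $\delta:=R^{-s}\le\beta/2$, and set

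$$t=(55D)^{2(L-1)}s,\qquad K=(tR)^{2t}.$$

The dimension of $\phi$ is at most $K$. For every complex vector $w$, we have $\|\phi(w)\|^2\le(1+\|w\|^2)^t$. In particular $(\bar\phi,\bar\phi\bar\phi^\top)\in\mathcal K$.

By Theorem 1, unit $j$ of layer $l$ has a vector $e_{lj}$ with

$$
\|e_{lj}\|\le K,\qquad |\langle e_{lj},\bar\phi\rangle-h_{lj}|\le\delta\quad\text{almost surely}. \tag{4}
$$

For $l=L$ we take the rows of $\Theta^+$, placed on the linear monomials.

By Minkowski's inequality, $\|\zeta\|^2$ has $L^{2t}$ norm at most $4t\operatorname{tr}\Sigma$. Hence $1+\|y+\mathrm i\zeta'\|^2$ has $L^{2t}$ norm at most $1+2R^2+12tR\le(tR)^3$. It follows that

$$
\mathbb E\|\psi\|^2\le K^3,\qquad \mathbb E\|\Psi\|_F^2\le K^3. \tag{5}
$$

**Accuracy of the solver.** Fix a stage and drop its superscript. We require only that its forecast $(\mu,S)\in\mathcal K$ satisfy first-order optimality with slack 1:

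$$
\langle A_+m,\ m-m'\rangle+\langle c,\ \mu'-\mu\rangle\le1\qquad\text{for all }(\mu',S')\in\mathcal K, \tag{6}
$$

where $m'=m(\xi;\mu',S')$.

Let $\Lambda$ bound the norm of the objective's Hessian times the squared diameter of $\mathcal K$. Suppose a feasible point is within $\tau$ of optimal. Moving a fraction $\gamma\in(0,1]$ of the way toward $(\mu',S')$ shows that the left side of (6) is at most $\tau/\gamma+\gamma\Lambda/2$. So $\gamma=1/(1+\Lambda)$ and $\tau=\gamma/2$ suffice.

The set $\mathcal K$ is a bounded spectrahedron with an explicit interior ball. The ellipsoid method (Grötschel et al., 1988) therefore finds such a point in time polynomial in $K$ and $\log(2+\|A\|+\|c\|)$. It needs $A_+$ only to comparable precision.

**Step 1: Moment matching.** Index the rounds by $i$. Let

$$U_i=\operatorname{sym}\big(m_i(m_i-\tilde m_i)^\top\big),\qquad \bar m_i=m(\xi_i;\bar\phi_i,\bar\phi_i\bar\phi_i^\top),\qquad \Phi_i=\|(A_i)_+\|_F^2+\|c_i\|^2.$$

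The norm $\|(A+U)_+\|_F$ is the distance from $A+U$ to the negative semidefinite cone. That cone contains $A-A_+$, so $\|(A+U)_+\|_F\le\|A_++U\|_F$. Thus

$$
\Phi_{i+1}\le\Phi_i+2\big[\langle(A_i)_+m_i,\ m_i-\tilde m_i\rangle+\langle c_i,\psi_i-\mu_i\rangle\big]+\|U_i\|_F^2+\|\psi_i-\mu_i\|^2.
$$

Condition on the earlier rounds and on $x_i$. This fixes the contexts and forecasts of all stages. By (3), the conditional means of $\tilde m_i$ and $\psi_i$ are $\bar m_i$ and $\bar\phi_i$. By (6), the bracket therefore has conditional mean at most 1.

The last two terms have expectation at most $K^C$, by (5) and the bounds $\|\xi_i\|\le2K$ and $\|m_i\|\le3K^2$. Hence $\mathbb E\,\Phi_{N+1}\le K^CN$.

From now on, $\mathsf E$ denotes expectation over all the data and a uniformly random round, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. For fixed vectors $G$ and $e$,

$$
\sum_i\langle G,m_i\rangle\langle G,m_i-\tilde m_i\rangle=G^\top A_{N+1}G\le\|G\|^2\sqrt{\Phi_{N+1}},
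$$

$$
\Big|\sum_i\langle e,\psi_i-\mu_i\rangle\Big|\le\|e\|\sqrt{\Phi_{N+1}}.
$$

Take expectations, use (3) again, and apply $ab\le(a^2+b^2)/2$. For $\|G\|\le3K^3$ and $\|e\|\le K$, this gives

$$
\mathsf E\langle G,m\rangle^2\le\mathsf E\langle G,\bar m\rangle^2+2\omega,\qquad |\mathsf E\langle e,\bar\phi-\mu\rangle|\le\omega, \tag{7}
$$

where $\omega=K^{C}/\sqrt N$. Choose the least $N$ for which $\sqrt\omega\le\beta/2$.

**Step 2: One unit.** Fix unit $j$ of layer $l$, with pre-activation $v$, value $h=\sigma(v)$ and vector $e=e_{lj}$. Define

$$
z=\langle e,\bar\phi\rangle,\qquad \hat z=\langle e,\mu^l\rangle,\qquad \hat v=b_{lj}+\sum_k(W_l)_{jk}\langle e_{l-1,k},\mu^{l-1}\rangle.
$$

For $l=1$, set $\hat v=v$ instead. In both cases $\hat v=\langle w,\xi^l\rangle$ for a fixed $w$ with $\|w\|\le R+RK$. Put

$$\alpha=\delta+\sqrt\omega+\|\hat v-v\|_2.$$

We claim that

$$
\alpha\le1\quad\Longrightarrow\quad\|\hat z-h\|_2\le5R\alpha^{1/4}. \tag{8}
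$$

Take $G=(ee^\top,-ew^\top)$, which has norm at most $3K^3$. Let $r=\langle G,m\rangle$ and $\bar r=\langle G,\bar m\rangle$. Since $S\succeq\mu\mu^\top$,

$$r\ge\hat z(\hat z-\hat v).$$

On the other hand,

$$\bar r=z(z-\hat v)=(z-h)\big(z-\min(v,0)\big)+z(v-\hat v).$$

By (4), both $|z|$ and $|z-\min(v,0)|$ are at most $2R$. The first part of (7) now gives

$$\|r\|_2\le2R\delta+2R\|\hat v-v\|_2+\sqrt{2\omega}\le2R\alpha.$$

Let $\Delta=\sigma(\hat v)-\hat z$. For either sign of $\hat v$, we have $\hat z(\hat z-\hat v)=\Delta^2-|\hat v|\Delta$. Therefore

$$
\Delta^2\le r+|\hat v|\Delta. \tag{9}
$$

In particular, the negative part of $\Delta$ satisfies $\Delta_-\le\sqrt{|r|}$. The second part of (7) gives

$$\mathsf E\Delta\le\mathsf E|\sigma(\hat v)-z|+\omega\le\alpha.$$

Combining these two bounds,

$$
\mathsf E|\Delta|=\mathsf E\Delta+2\,\mathsf E\Delta_-\le\alpha+2\sqrt{2R\alpha}\le4\sqrt{R\alpha}.
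$$

Now substitute $|\hat v||\Delta|\le R|\Delta|+\frac12(\hat v-v)^2+\frac12\Delta^2$ into (9). This yields

$$
\|\Delta\|_2^2\le2\|r\|_2+2R\,\mathsf E|\Delta|+\alpha^2\le13R^2\sqrt\alpha.
$$

Since $\|\hat z-h\|_2\le\|\Delta\|_2+\alpha$, claim (8) follows.

**Step 3: All layers.** Let $\epsilon_l$ be the largest value of $\|\hat z-h\|_2$ in layer $l$, and let $\epsilon_0=0$. We show by induction that

$$\epsilon_l\le R^3\beta^{4^{-l}}.$$

For a unit of layer $l$, we have $\|\hat v-v\|_2\le R\epsilon_{l-1}$. Hence

$$\alpha\le\beta+R\epsilon_{l-1}\le2R^4\beta^{4^{-(l-1)}}\le1.$$

By (8), $\epsilon_l\le6R^2\beta^{4^{-l}}$, which completes the induction. In particular, $\epsilon_L\le\varepsilon/R^2$.

Let $\mu_y$ be the linear-monomial part of $\mu^L$. Let $u_1,u_2,\dots$ be an orthonormal basis of $\operatorname{range}(\Theta)^\perp$. Since $\langle u_k,f(x)\rangle=0=\sigma(0)$, Step 2 applies to $u_k$ with $v=\hat v=0$. It gives $\|\langle u_k,\mu_y\rangle\|_2\le\varepsilon/R^2$.

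Finally,

$$
\mu_y-f(x)=\Theta(\Theta^+\mu_y-h_L)+\sum_ku_k\langle u_k,\mu_y\rangle.
$$

The $L^2$ norm of this vector is at most $(|\Theta|_1+q)\varepsilon/R^2\le\varepsilon$. Projection onto the ball of radius $R$ cannot increase it. Since $x_i$ is independent of the state before round $i$, the error under $\mathsf E$ equals the expected test error of $\hat f$.

**Complexity.** We have $s\log R\le C_L\log(R/\varepsilon)$. The restriction $\varepsilon\ge2^{-R}$ gives $s\le C_LR$, so $\log(tR)\le C_LD\log R$. Therefore

$$\log K=2t\log(tR)\le C_LD^{2L}\log(R/\varepsilon).$$

Both $N$ and the expected running time are polynomial in $K/\beta$, which proves the theorem. ∎

## Appendix C: Proofs of Corollaries 1 and 2

**Lemma 1 (Amplification).** *Let Assumption 1 hold. Suppose that for each $l\ge2$ some $J_l^0$ of size at most 4 satisfies $\|I-J_l^0(h_l)M_l(h_l)\|\le\theta$ almost surely, where $0<\theta<1$. Then Assumption 2 holds with $D\le C\big(1+\log R/\log(1/\theta)\big)$.*

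*Proof.* Let $r=\lceil\log R/\log(1/\theta)\rceil$ and $J_l=\sum_{i=0}^{r-1}(I-J_l^0M_l)^iJ_l^0$. Then $I-J_lM_l=(I-J_l^0M_l)^r$. By the rules in Appendix A, $J_l$ has size at most $Cr$. ∎

**Proof of Corollary 1.** Apply Lemma 1 with $J_l^0=I/(\kappa\lambda_l)$ and $\theta=e^{-1/\kappa}\ge1-1/\kappa$. This gives $D\le C\kappa\log R$, and Theorem 2 applies. ∎

**Lemma 2 (One Gaussian Layer).** *Let $g\in\mathbb R^k$ be a fixed unit vector. Let $W\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,2/m)$ entries, and put $h=\sigma(Wg)$ and $\eta=\rho^{-1/4}$. Suppose that $\rho\ge C$ and $m\ge\rho k$. Except with probability $Cm\exp(-\rho^{1/12}/2)$,*

$$
\big|\|h\|-1\big|\le C\eta,\qquad \|W^\top h-g\|\le C\eta,\qquad \Big\|\tfrac{\sqrt{\pi m}}2W^\top\mathrm{diag}(h)W-(I+gg^\top)\Big\|\le C\eta.
$$

*The first bound requires only $m\ge\rho$.*

*Proof.* Let $\Pi=I-gg^\top$. Write row $j$ as $\sqrt{2/m}\,(t_jg+\gamma_j)$, with independent $t_j\sim\mathcal N(0,1)$ and $\gamma_j\sim\mathcal N(0,\Pi)$. Put $a_j=\sigma(t_j)$, and let an overline denote the average over $j$. Then

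$$
\|h\|^2=2\,\overline{a^2},\qquad W^\top h=2\,\overline{a^2}\,g+2\,\overline{a\gamma},
$$

$$
\tfrac{\sqrt{\pi m}}2W^\top\mathrm{diag}(h)W=\sqrt{2\pi}\Big(\overline{a^3}\,gg^\top+g\,\overline{a^2\gamma}^{\top}+\overline{a^2\gamma}\,g^\top+\overline a\,\Pi+\overline{a(\gamma\gamma^\top-\Pi)}\Big).
$$

The means of $a$, $a^2$ and $a^3$ are $1/\sqrt{2\pi}$, $1/2$ and $2/\sqrt{2\pi}$. It therefore suffices to show that each average is within $C\eta$ of its mean.

Let $\tau=\rho^{1/24}$. Except with probability $me^{-\tau^2/2}$, every $a_j$ is at most $\tau$.

*Scalar averages.* For $r=1,2,3$, apply Hoeffding's inequality to $\min(a_j,\tau)^r$. A deviation of $\eta$ has probability at most $2\exp(-2m\eta^2/\tau^6)\le2\exp(-2\rho^{1/4})$. Truncation changes the means by at most $Ce^{-\tau^2/4}\le C\eta$.

*Vector averages.* Condition on the $t_j$, with every $a_j\le\tau$. Both $\overline{a\gamma}$ and $\overline{a^2\gamma}$ are centered Gaussians with covariance at most $(\tau^4/m)I$. Except with probability $2e^{-\tau^2/2}$, their norms are at most $\tau^2(\sqrt k+\tau)/\sqrt m\le2\eta$.

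*Matrix average.* Keep the same conditioning. For a fixed unit vector $u\perp g$, Bernstein's inequality gives

$$\Pr\Big(\big|\overline{a(\langle\gamma,u\rangle^2-1)}\big|>\eta\Big)\le2\exp\big(-m\eta^2/(C\tau^2)\big)\le2\exp(-k\rho^{5/12}/C).$$

A union bound over a $1/4$-net with at most $9^k$ points bounds the operator norm by $2\eta$. Adding the failure probabilities proves the lemma. ∎

**Proof of Corollary 2.** Set $R=n^4$, and note that $\rho\le n_l\le q\le n$. Except with probability $2Ln^2e^{-n^2/4}$, every weight is at most $n$ in absolute value. On this event $|W_l|_1\le n^3$. We also have $|\Theta|_1,|\Theta^+|_1\le n^3$.

Fix $x$ on the sphere. Apply Lemma 2 to each layer in turn, conditionally on the earlier layers, with $g=h_{l-1}/\|h_{l-1}\|$. For $l=1$ use only its first bound. Call $x$ *good* if all these conclusions hold. Over the weights, a fixed $x$ fails to be good with probability at most

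$$p=CLn\exp(-\rho^{1/12}/2).$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\sqrt p$ the bad inputs have $\nu$-mass at most $\sqrt p$. The lower bound on $\rho$ makes the two failure probabilities over the weights sum to at most $1/n$. Fix weights for which neither failure occurs.

For good $x$, positive homogeneity gives $\big|\|h_l\|-1\big|\le C_L\eta$ in every layer. So Assumption 1 holds on the good inputs. Define

$$
J_l^0(h)=\tfrac{\sqrt{\pi n_l}}2\big(I-\tfrac12W_l^\top hh^\top W_l\big),
$$

which has size at most 4. Since $(I-\frac12gg^\top)(I+gg^\top)=I$, Lemma 2 gives

$$\|I-J_l^0(h_l)M_l(h_l)\|\le C_L\eta\le\rho^{-1/5}.$$

By Lemma 1, the conditional distribution $\nu(\cdot\mid\text{good})$ satisfies Assumption 2 with $D\le C\log n/\log\rho$. Apply Theorem 2 to this distribution with accuracy $\varepsilon/2$. The hypothesis on $\rho$ ensures that $\varepsilon/2\ge2^{-R}$. This gives the stated complexity, and

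$$\log N\le C_L\log^{2L+1}(n/\varepsilon).$$

It remains to return to $\nu$. Couple the $N$ training inputs and the test input with draws from $\nu(\cdot\mid\text{good})$. They all agree except with probability $(N+1)\sqrt p$. On the whole sphere, $\|f\|\le R^{L+1}$ and $\|\hat f\|\le R$. The expected squared error under $\nu$ is therefore at most

$$\varepsilon^2/4+4R^{2L+2}(N+1)\sqrt p.$$

This is at most $\varepsilon^2$ when $\rho\ge C_L\log^{12(2L+1)}(n/\varepsilon)$. Bad inputs affect the running time only through the logarithms of the state norms, so the time bound also holds under $\nu$. ∎

## Appendix D: Proof of Proposition 1

Let $x$ be uniform on $\{0,1\}^d$, and put $k=\sum_{i\in T}x_i$. Take the first layer to be $h_{1j}=\sigma(k-j)$ for $j=0,\dots,d-1$. With $w=(1,-2,2,-2,\dots)$, the second-layer unit $\chi=\sigma(\langle w,h_1\rangle)$ equals $k\bmod2$.

For (a), let $\chi$ be the only second-layer unit. For (b), add the $d$ units $\sigma(h_{1j}+d)$. In that case

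$$M_2=\mathrm{diag}(h_1)+dI+\chi\,ww^\top,\qquad dI\preceq M_2\preceq6dI.$$

In both cases take $\Theta=I$ and $\Sigma=dI$, so that $R=\mathrm{poly}(d)$. The learner must predict $\chi$ from labels distributed as $\mathcal N(\chi,d)$.

We simulate these labels from LPN, following the rejection-kernel idea of Brennan et al. (2018). For $b\in\{0,1\}$, let $P_b$ be the density of $\mathcal N(b,d)$ conditioned on $|y-\frac12|\le d$. The two normalizing constants agree by symmetry. Hence

$$P_1/P_0=e^{(y-1/2)/d}\in[1/3,3],$$

and $\tilde P_b=(3P_b-P_{1-b})/2$ is a probability density.

Replace each noisy LPN label $b$ by a draw from $\tilde P_b$. Given $\chi$, the new label has density

$$\tfrac34\tilde P_\chi+\tfrac14\tilde P_{1-\chi}=P_\chi.$$

This is within $e^{-\Omega(d)}$ of $\mathcal N(\chi,d)$ in total variation, which is negligible over quasi-polynomially many samples.

By Markov's inequality, a learner with $\varepsilon=1/100$ then has mean squared error at most $1/100$ with probability at least $0.98$, for large $d$. Rounding its output gives a function $\hat\chi$ that errs on at most a $0.04$ fraction of inputs. For uniform $x$, flipping bit $i$ and checking whether $\hat\chi$ changes reveals whether $i\in T$, with probability at least $0.92$. Majority votes recover $T$ in quasi-polynomial total time, contradicting the hypothesis. ∎
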